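# On the Teaching Time of Randomized Learners with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the time needed to teach a randomized learner, in the model of Balbach and Zeugmann, depends on memory and feedback. We define a combinatorial parameter, the *teaching load*. Together with the teaching dimension, it gives the optimal teaching time for every concept class, every memory size and every frequency of feedback, up to a constant factor and an arbitrarily small relative change of the memory size. The trade-off between these two errors is optimal. The load also describes entire learning curves under arbitrary priors.

Furthermore, we solve the open problem on mind change forcing teachers. They can be suboptimal for every memory size $1<\mu<\infty$, and their worst-case loss is a factor of $\Theta(\mu)$. We also show that reversing a sequence of examples never changes its probability of success, and we relate the best prior to the recursive teaching dimension.

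## 1. Introduction

In the classical model of teaching [8, 11], the teacher must rule out every concept except the target. The number of examples required is the teaching dimension $TD$. This model cannot express that a forgetful student is slower, or that it helps to know what the student currently believes. Balbach and Zeugmann [1] therefore proposed a randomized learner. It remembers the last $\mu$ examples and, whenever its hypothesis is refuted, draws a new one at random from those consistent with its memory. Their aim was to measure the influence of memory, feedback and the order of examples.

What the model has lacked is a counterpart of the teaching dimension. Let the target be the empty subset of an $n$-element set. Among all subsets, teaching it takes about $2^{n-\mu}$ rounds for constant $\mu$, and feedback saves only a constant factor [1]. If the other concepts are just the singletons, it takes $\Theta(n)$ rounds with feedback and $\Theta(n^2)$ rounds without. Yet $TD=n$ in both cases.

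Earlier work gives optimality criteria and hardness results for the extreme cases $\mu=1$ and $\mu=\infty$ [1, 2, 3]. To our knowledge, the teaching time has not been characterized for the memory sizes in between. Limited memory and the value of adaptivity also appear among the research directions of Zhu *et al.* [13].

We give a characterization for all memory sizes at once. It covers learners that show their hypothesis every $R$ rounds, so full feedback is $R=1$ and no feedback is $R=\infty$. Choose a set $S$ of examples to be kept in the learner's memory and a distribution $p$ of further examples. Charge each wrong concept consistent with $S$ the smaller of $R$ and the expected time for $p$ to refute it. The least total charge is the *teaching load*. Section 3 shows that a simple teacher essentially achieves the load, and that no teacher is essentially faster. It follows that feedback gives at most a quadratic speed-up, and that a single teacher serves all memory sizes.

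Section 4 treats a problem left open in [1, Section 8]. For $\mu=1$ and $\mu=\infty$, some optimal teacher refutes the current hypothesis in every round. Is this also true in between? We show that it fails for every $1<\mu<\infty$. A teacher that ignores the feedback altogether can be more than $\mu/4$ times faster than every such teacher.

Section 5 concerns the order of examples. Although order matters in this model, a sequence and its reverse are always equally effective. Section 6 takes up the suggestion in [1] to equip the learner with a prior, and determines how much the best prior can help.

Adaptivity and forgetting have also been studied for other learners, by Chen *et al.* [5] and Hunziker *et al.* [9]. Komarova and Rivin [10] analyze memoryless learners on random examples. Three ideas used below come from elsewhere. Sums of inverse detection probabilities, and their comparison with arbitrary schedules, are known from probe scheduling (cf. Cohen *et al.* [6]). Comparing different memory sizes is due to Sleator and Tarjan [12], whose paging ratio has the same form as our factor $\lambda$. Bounding a hitting probability by a quadratic form in the hitting distribution is a method of potential theory (cf. Benjamini *et al.* [4]).

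## 2. Preliminaries

### 2.1. *Notations*

Let $X$ be a finite instance space, $\mathcal C\subseteq 2^X$ a class of at least two concepts, and $c^*\in\mathcal C$ the target. Examples are labeled according to $c^*$, so we identify them with instances. An example *refutes* $h$ if $h$ and $c^*$ differ on it. We write $\mathcal C(S)$ for the set of concepts refuted by no example in $S$. A *teaching set* is a set $S$ with $\mathcal C(S)=\{c^*\}$, and $TD$ is the least size of a teaching set.

For a distribution $p$ on examples, $p(h)$ is the probability that an example drawn from $p$ refutes $h$. We put $1/0=\infty$.

A *prior* $\pi$ assigns a positive probability to each concept. We set $w(h)=\pi(h)/\pi(c^*)$ and $w(V)=\sum_{h\in V}w(h)$. The model of [1] has the uniform prior, for which $w(V)=|V|$. Statements hold for every prior unless we say otherwise.

In all classes that we construct, the prior is uniform and $c^*=\emptyset$. By *$m$ copies of $A$* we mean $m$ concepts $A\cup\{v\}$, each with its own *private instance* $v$ that belongs to no other concept.

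### 2.2. *The Teaching Model*

**The Learner.** The learner $L^R_\mu$ starts with an empty memory and a hypothesis *init* that every example refutes. In round $t$ it receives an example $z_t$. Let $W_t$ be the set of examples received in the last $\mu$ rounds, including round $t$, and let $V_t=\mathcal C(W_t)$.

If $z_t$ refutes the current hypothesis, the learner *draws* a new one, choosing $h\in V_t$ with probability $w(h)/w(V_t)$. Otherwise it keeps its hypothesis. In either case, the hypothesis after round $t$ lies in $V_t$. The learner shows its hypothesis to the teacher after rounds $R,2R,\dots$, where $R$ is a positive integer or $\infty$.

**The Teacher.** The teacher chooses each example from what it has been shown. We allow arbitrary randomized strategies. This does not change the optimal values, because the coins can be fixed, and after sufficiently many rounds any strategy can switch to cycling through all examples. A fixed sequence of examples is called a *lesson*.

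DEFINITION 1. *Let $\tau$ be the round in which $c^*$ is drawn. The* optimal teaching time $E^R_\mu$ *is the infimum of $\mathbb E[\tau]$ over all teachers. The* learning curve $P^R_\mu(n)$ *is the supremum of $\Pr[\tau\le n]$. We write $E^+_\mu=E^1_\mu$ and $E^-_\mu=E^\infty_\mu$.*

We use one result of [1], a consequence of its Lemma 1. For the uniform prior,

$$E^R_\mu\ \ge\ E^+_\mu\ \ge\ TD/2. \tag{1}$$

If $\mu\ge TD$, then presenting a smallest teaching set gives $E^R_\mu\le TD$. We therefore take $\mu$ to be finite.

### 2.3. *Counting Draws*

In the next two lemmas the learner may start with any memory and any hypothesis $h_0\ne c^*$ that is *init* or consistent with this memory. Rounds are counted from that point.

LEMMA 1. *For every teacher, every $h\in\mathcal C$ and every $n\le\infty$, the expected number of times $h$ is drawn in the first $n$ rounds is at most $w(h)\Pr[\tau\le n]$.*

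*Proof.* In each draw, the probability of $h$ is at most $w(h)$ times that of $c^*$. The target is drawn at most once. ∎

For a lesson $z_1,\dots,z_n$ the sets $V_t$ are not random. Put $r_s=\Pr[\tau=s]$ and $V_{s,t}=V_s\cap\dots\cap V_t$. Thus $V_{s,t}$ consists of the concepts in $V_s$ refuted by none of $z_{s+1},\dots,z_t$.

LEMMA 2. *For every lesson and every round $t$,*

$$\sum_{s\le t} r_s\,w(V_{s,t})\le 1,$$

*with equality if $h_0=init$.*

*Proof.* A concept $h\in V_s$ is drawn in round $s$ with probability $r_sw(h)$. It is then kept through round $t$ iff $h\in V_{s,t}$. Hence $r_sw(V_{s,t})$ is the probability that the last draw up to round $t$ occurs in round $s$. These events are disjoint, and one of them occurs if $h_0=init$. ∎

## 3. Varying Memory Size and Feedback

DEFINITION 2. *For $k\ge1$ the* teaching load *is*

$$\Lambda(k,R)=\min_{|S|\le k}\ \min_p\ \sum_{h\in\mathcal C(S)\setminus\{c^*\}} w(h)\,\min\Bigl\{R,\frac1{p(h)}\Bigr\},$$

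*where $S$ ranges over sets of examples and $p$ over distributions on examples.*

The load is nonincreasing in $k$ and nondecreasing in $R$, and it vanishes iff $k\ge TD$. Moreover, $1+\Lambda(\mu,1)$ is the least value of $w(\mathcal C(S))$ with $|S|\le\mu$. No round succeeds with conditional probability above its reciprocal, so

$$E^+_\mu\ge 1+\Lambda(\mu,1). \tag{2}$$

From now on $j$ is an integer with $0\le j<\mu$, and

$$\lambda=\frac{\mu+1}{j+1},\qquad \gamma=1+\ln\lambda .$$

THEOREM 1. *For the uniform prior, every class, every target and all $\mu,R,j$,*

$$\max\Bigl\{\frac{TD}2,\ \frac{\Lambda(\mu+j,R)}{736\,\gamma}\Bigr\}\ \le\ E^R_\mu\ \le\ TD+2\lambda\,\Lambda(\mu-j,R).$$

For $j=\lfloor\varepsilon\mu\rfloor$ with fixed $0<\varepsilon<1$, both factors are constants. For $j=0$ the memory size is unchanged, and the factors are of order $\log(\mu+1)$ and $\mu$. The lower bound will be derived from a description of the learning curve.

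THEOREM 2. *Let the prior be arbitrary and let $B=\min\{R,n\}$. Then*

$$\frac{n-\mu}{n-\mu+2\lambda\,\Lambda(\mu-j,B)}\ \le\ P^R_\mu(n)\ \le\ \frac{46\,\gamma\, n}{\Lambda(\mu+j,B)} .$$

*The first inequality holds for all $n>\mu$, the second for all $n\ge1$.*

### 3.1. *Rehearsing Teachers*

Let $k=\mu-j$. Fix a list $S$ of $k$ examples, possibly with repetitions, and a distribution $p$. The *rehearsing teacher* works in periods of $\mu+1$ rounds. Each period consists of $S$ followed by $j+1$ *free* rounds. In a free round the teacher tosses a fair coin. On heads it presents an example drawn from $p$. On tails it presents an example refuting the hypothesis shown most recently, or any example if there is nothing to refute.

We need a simple count. Suppose that any $\mu+1$ consecutive rounds contain at most $k$ rounds that are not free. Write $t=q(\mu+1)+s$ with $0\le s\le\mu$. Then the number of free rounds among the first $t$ is at least

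$$q(j+1)+\max\{s-k,0\}\ \ge\ (t-k)/\lambda. \tag{3}$$

LEMMA 3. *If $S$ and $p$ attain $\Lambda(k,R)$, the rehearsing teacher teaches every $L^R_\nu$ with $\nu\ge\mu$ in expected time at most $k+2\lambda\Lambda(k,R)$. If they attain $\Lambda(k,B)$, it achieves the lower bound of Theorem 2.*

*Proof.* At the beginning of a free round, all of $S$ is among the last $\mu$ examples. So the hypothesis lies in $\mathcal C(S)$. If it is wrong, charge the round to the draw that produced it.

Consider a draw of $h\in\mathcal C(S)\setminus\{c^*\}$. Every later free round refutes $h$ with probability at least $p(h)/2$. Moreover, if $h$ is still held $R-1$ rounds after the draw, it has been shown. From then on every free round refutes it with probability at least $1/2$. The expected charge of the draw is therefore at most

$$\min\{R+1,\,2/p(h)\}\le2\min\{R,\,1/p(h)\}.$$

By Lemma 1, the expected number of free rounds up to round $\tau$ is at most $2\Lambda(k,R)$. The first statement now follows from (3).

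For the second statement, let $P=\Pr[\tau\le n]$ and let $f$ be the number of free rounds among the first $n$. Within these rounds no draw is charged more than $n$ times. So Lemma 1 bounds the expected total charge by $2P\Lambda(k,B)$. If $\tau>n$, all $f$ free rounds are charged. Hence $f(1-P)\le 2P\Lambda(k,B)$. Since $f\ge(n-\mu)/\lambda$ by (3), the bound follows. ∎

### 3.2. *Arbitrary Teachers*

An arbitrary teacher need not keep any example in memory, and its choices need not resemble independent samples. The next lemma extracts a good pair $(S,p)$ from any lesson with a good chance of success.

LEMMA 4. *Let a lesson of length $n$ succeed with probability $P$, from any starting point allowed in Subsection 2.3. Then*

$$P\cdot\Lambda(\mu+j,n)\le23\,\gamma\, n.$$

*Proof.* Assume $P=\sum_s r_s>0$. For a concept $h$, let $u(h)$ be the number of rounds whose example refutes $h$, and let

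$$\beta(h)=\frac1P\sum_{s:\,h\in V_s}r_s .$$

For $h\in V_s$, let $\ell_s(h)$ be the number of $t\in\{s,\dots,n\}$ with $h\in V_{s,t}$.

*Claim:* The following inequalities hold.

$$\sum_s r_s\,w(V_{s,n})\le1, \tag{4}$$

$$\sum_s r_s\sum_{h\in V_s}w(h)\,\ell_s(h)\le n, \tag{5}$$

$$P\sum_h\frac{w(h)\,\beta(h)^2}{1+u(h)}\le2. \tag{6}$$

*Proof:* Inequality (4) is Lemma 2 for $t=n$, and (5) is its sum over all $t$. Multiplying Lemma 2 by $r_t$ before summing gives

$$\sum_{s\le t\le n}r_sr_t\,w(V_{s,t})\le P .$$

Split $\{s\mid h\in V_s\}$ into maximal intervals $I$. Each of them ends in round $n$ or is followed by a round refuting $h$. So there are at most $1+u(h)$ intervals. By the Cauchy–Schwarz inequality, the contribution of $h$ to the left side is at least

$$\frac{w(h)}2\sum_I\Bigl(\sum_{s\in I}r_s\Bigr)^2\ \ge\ \frac{w(h)\,P^2\beta(h)^2}{2(1+u(h))}.$$

This proves (6). ∎ (Claim)

For every round $s$ we define a pair $(S_s,p_s)$. The set $S_s$ consists of $W_s$ and the examples $z_{s+i}$ with $1\le i\le j$ and $s+i\le n$. Thus $|S_s|\le\mu+j$ and $\mathcal C(S_s)\subseteq V_s$. The distribution $p_s$ is the average of the following three.

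(a) Choose $z_t$ for a uniformly random $t\le n$. This refutes $h$ with probability $u(h)/n$.

(b) Choose $t$ with probability $r_t/P$, and then a uniformly random element of $W_t$. This refutes $h$ with probability at least $(1-\beta(h))/\mu$.

(c) For $j<i\le\mu$ with $s+i\le n$, choose $z_{s+i}$ with probability $1/(\gamma i)$. Place the remaining mass anywhere. This is possible because $\sum_{j<i\le\mu}1/i\le\gamma$.

Put $\kappa_s(h)=\min\{n,1/p_s(h)\}$. By Definition 2,

$$P\cdot\Lambda(\mu+j,n)\le\sum_s r_s\sum_{h\in\mathcal C(S_s)}w(h)\,\kappa_s(h).$$

We divide the pairs $(s,h)$ on the right into three groups.

The first group has $h\in V_{s,n}$. Since $\kappa_s(h)\le n$, it contributes at most $n$ by (4).

The second group consists of the other pairs with $\beta(h)\ge1/2$. By (a),

$$\kappa_s(h)\le\min\{n,\,3n/u(h)\}\le\frac{4n}{1+u(h)}.$$

Using $\beta(h)\le2\beta(h)^2$ and (6), we bound the contribution of this group by

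$$\sum_{h:\,\beta(h)\ge1/2}P\beta(h)\,w(h)\,\frac{4n}{1+u(h)}\le16n.$$

For a remaining pair, put $\ell=\ell_s(h)$. Then $s+\ell\le n$ and $z_{s+\ell}$ refutes $h$. Since $h\in\mathcal C(S_s)$, we have $\ell>j$. If $\ell\le\mu$, then (c) gives $\kappa_s(h)\le3\gamma\ell$. If $\ell>\mu$, then (b) and $\beta(h)<1/2$ give $\kappa_s(h)\le6\mu\le6\ell$. By (5), the third group contributes at most $6\gamma n$.

The total is at most $(17+6\gamma)n\le23\gamma n$. ∎

*Proof of Theorem 2.* The lower bound is part of Lemma 3. For the upper bound, fix the teacher's coins and cover the first $n$ rounds by $\lceil n/B\rceil\le2n/B$ consecutive blocks of length $B$. No feedback arrives inside a block. Given the history before it, a block is therefore a lesson. By Lemma 4, it contains round $\tau$ with probability at most $23\gamma B/\Lambda(\mu+j,B)$. Summing over the blocks gives the bound. ∎

*Proof of Theorem 1.* If $\mu-j\le TD$, the upper bound follows from Lemma 3. Otherwise $\mu>TD$ and $E^R_\mu\le TD$.

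For the lower bound, take a teacher with finite expected time $E$. By (1), $TD\le2E$. Put $n=\lfloor2E\rfloor$. Markov's inequality gives $\Pr[\tau\le n]\ge1/2$, so Theorem 2 yields

$$\Lambda(\mu+j,\min\{R,n\})\le92\gamma n\le184\gamma E.$$

If $R\le n$, we are done. Otherwise let $S,p$ attain $\Lambda(\mu+j,n)$. Each wrong $h\in\mathcal C(S)$ with $p(h)\le1/n$ contributes $n$, so there are at most $92\gamma$ such concepts.

Replace $p$ by its average with the uniform distribution on a smallest teaching set. In the sum defining $\Lambda(\mu+j,R)$, each of these concepts now contributes at most $2\,TD$. Every other contribution at most doubles. Hence

$$\Lambda(\mu+j,R)\le184\gamma\,TD+184\gamma n\le736\gamma E. \qquad ∎$$

### 3.3. *Both Factors Are Necessary*

FACT 3. *Let $0\le j<\mu$.*

(1) *For every $\varepsilon>0$ there is a class with $E^+_\mu\ge(1-\varepsilon)\,\lambda\max\{TD,\Lambda(\mu-j,1)\}$.*

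(2) *If $\lambda\ge17$, there is a class with $E^-_\mu=O(\Lambda(\mu+j,\infty)/\gamma)$. The implied constant is absolute.*

*Proof.* (1) Let $k=\mu-j$. Besides the target, take $K$ copies of each of $\{x_1\},\dots,\{x_k\}$ and $m$ copies of $\emptyset$. Then $TD=m+k$ and $\Lambda(k,1)\le m$.

Call a draw *promising* if $x_1,\dots,x_k$ are all in memory. A promising draw succeeds with probability at most $1/(m-j+1)$, and any other draw with probability at most $1/(K-\mu)$.

After an unsuccessful promising draw, only a private instance can trigger the next draw. At a promising draw, at most $j$ of the last $\mu$ rounds presented private instances. So any $\mu+1$ consecutive rounds contain at most $j+1$ promising draws. A teacher with expected time $E$ therefore satisfies

$$1\le\frac{E/\lambda+j+1}{m-j+1}+\frac E{K-\mu}.$$

As $K\to\infty$, the resulting lower bound on $E$ tends to $\lambda(m-2j)$. It suffices to choose $m$ large and then $K$ large.

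(2) Call the elements of $\mathbb Z_{2\mu}$ *points*, and call $\mu$ consecutive points an *arc*. Let $M$ be a sufficiently large multiple of $(\mu!)^3$. Besides the target, take $M/\ell^3$ copies of $\{v,v+\mu-\ell\}$ for every point $v$ and every $j<\ell<\mu$. For every set of points containing no arc, add at least $M\gamma^2+2\mu$ copies of its complement in $\mathbb Z_{2\mu}$.

Present the points cyclically. The complements are refuted by every arc. A run of $\mu+i$ consecutive points avoids exactly $\max\{\ell-i,0\}$ of the pairs with parameter $\ell$. The sum of these numbers over $i\ge0$ is at most $\ell^2$. By Lemma 2, $\Pr[\tau>t]=\sum_{s\le t}r_s(|V_{s,t}|-1)$. Summing this over $t\ge\mu$ gives

$$E^-_\mu\le\mu+\sum_{j<\ell<\mu}M/\ell\le\mu+M\gamma.$$

It remains to show that all $S,p$ with $|S|\le\mu+j$ have value $\Omega(M\gamma^2)$ in Definition 2. If $S$ contains no arc, the complements ensure this. Otherwise we may assume that $S$ contains the arc complementary to $\{1,\dots,\mu\}$, and at most $j$ other examples.

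Let $d$ range over the numbers $4(j+1)2^i\le\mu/4$ with $i\ge0$. There are $N=\Theta(\gamma)$ of them. The sets $I_d=\{d+1,\dots,2d\}$ and $J_d=\{\mu+1-a\mid a\in I_d\}$ are pairwise disjoint. Let $q_d$ be $1/N$ plus the mass that $p$ gives to $I_d\cup J_d$. Then $\sum_dq_d\le2$.

Each of $I_d$ and $J_d$ has at least $d/4$ points that lie outside $S$ and have mass at most $2q_d/d$. Two such points, one from each set, form a pair with parameter $2d<\ell<4d$. This pair has at least $M/(4d)^3$ copies. For all but at most $j+Nd$ of them, the private instance lies outside $S$ and has mass at most $q_d/d$. These copies $h$ belong to $\mathcal C(S)$ and satisfy $p(h)\le5q_d/d$.

Thus the pairs belonging to $d$ contribute $\Omega(M/q_d)$. Finally, $\sum_d1/q_d\ge N^2/2$. ∎

### 3.4. *The Value of Feedback and of Knowing the Memory Size*

Consider the class consisting of $c^*=\emptyset$ and $n\ge4\mu$ singletons. Any $2\mu$ examples leave at least $n/2$ singletons, and at least half of those have $p(h)\le4/n$. So $\Lambda(k,R)=\Theta(n\min\{R,n\})$ for $k\le2\mu$, the upper bound coming from the uniform distribution. Theorem 1 with $j=\mu-1$ gives

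$$E^R_\mu=\Theta(n\min\{R,n\}).$$

Here feedback saves a factor of $\Theta(TD)$. It never saves more.

THEOREM 4. *For all $\mu$, $E^-_\mu\le2\,TD\cdot E^+_\mu$. For the uniform prior, $E^-_\mu\le4(E^+_\mu)^2$.*

*Proof.* We may assume $\mu<TD$. Let $S$ attain $\Lambda(\mu,1)$. Repeat a period consisting of a smallest teaching set followed by $S$. Its length is at most $2\,TD$. A period that begins with a wrong hypothesis ends with a hypothesis in $\mathcal C(S)$ drawn during that period. By Lemma 1 and (2), the expected number of such periods is at most $w(\mathcal C(S))\le E^+_\mu$. The second statement follows from (1). ∎

The rehearsing teacher depends on $\mu$. This dependence can be removed.

THEOREM 5. *Fix a class with the uniform prior, a target and $R$. There is one teacher that, for every $\mu\ge2$, teaches $L^R_\mu$ in expected time at most $216\max\{TD,\Lambda(\lfloor\mu/2\rfloor,R)\}$. In particular, for every $\mu\geq 1$ it teaches $L^R_{4\mu}$ in time $O(E^R_\mu)$.*

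*Proof.* For $i=0,1,\dots$ let $k_i$ be the least $k\ge1$ with $\Lambda(k,R)\le2^i\,TD$. Then $k_i\le TD$. Stage $i$ runs the rehearsing teacher for $k_i$ examples and memory size $2k_i$ for $36\cdot2^i\,TD$ rounds.

Let $i_0$ be least with $2^{i_0}TD\ge\Lambda(\lfloor\mu/2\rfloor,R)$. For $i\ge i_0$ we have $2k_i\le\mu$, so the proof of Lemma 3 applies with $\lambda<2$. The hypothesis held at the start of the stage counts as one additional draw, which at most doubles the bound on the charge. If the stage were continued forever, its expected time would thus be at most $9\cdot2^i\,TD$.

Hence each stage $i\ge i_0$ fails with conditional probability at most $1/4$. The expected total time is at most $108\cdot2^{i_0}TD$, which proves the first statement. The second follows from Theorem 1 with $j=\mu-1$. ∎

## 4. Mind Change Forcing Teachers

In this section $R=1$. A teacher is *mind change forcing* if each of its examples up to round $\tau$ refutes the current hypothesis. Let $F_\mu$ be the optimal teaching time among these teachers. For the uniform prior, $F_1=E^+_1$ and $F_\infty=E^+_\infty$ by [1, Section 8]. We first bound what forcing can cost.

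THEOREM 6. *For $0\le j<\mu$, $F_\mu\le\mu-j+\lambda\,\Lambda(\mu-j,1)$. In particular, $F_\mu\le(\mu+1)E^+_\mu$.*

*Proof.* Let $k=\mu-j$, and let a nonempty set $S$ attain $\Lambda(k,1)$. If an example in $S$ refutes the current hypothesis, present it. Otherwise present any refuting example and call the round free.

An example in memory never refutes the current hypothesis. So each element of $S$ occurs at most once in any $\mu+1$ consecutive rounds, and (3) applies. Every free round immediately follows the draw of a wrong concept in $\mathcal C(S)$. By Lemma 1, the expected number of free rounds is at most $\Lambda(k,1)$. This proves the first statement. For the second, take $j=0$ and use (2). ∎

The second bound is tight within a factor of four.

THEOREM 7. *For every $\mu\ge2$ and $\varepsilon>0$ there is a class, with the uniform prior, and a target such that*

$$F_\mu\ \ge\ \Bigl(\frac{(\mu+1)^2}{4\mu}-\varepsilon\Bigr)E^-_\mu .$$

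Since $(\mu+1)^2>4\mu$ and $E^-_\mu\ge E^+_\mu$, no optimal teacher for this class is mind change forcing when $\varepsilon$ is small.

*Proof.* We use instances $x_1,\dots,x_{\mu+1},y_1,\dots,y_{\mu+1}$ and large integers $m,K$. Besides the target, for all $a,b\ge0$ with $a+b\le\mu$, the class contains

$$mK^{\mu-a-b}\ \text{ copies of }\ \{x_{a+1},y_{b+1}\}.$$

We say that these concepts have *type* $(a,b)$. A memory $W$ has type $(a,b)$ if $a$ and $b$ are maximal with $x_1,\dots,x_a,y_1,\dots,y_b\in W$. We call $W$, and any round with this memory, *complete* if $a+b=\mu$.

Let $W$ have type $(a,b)$. Every wrong concept in $\mathcal C(W)$ has a type $(a',b')$ with $a'\ge a$ and $b'\ge b$. Moreover, all but at most $\mu$ concepts of type $(a,b)$ lie in $\mathcal C(W)$. This has two consequences.

(i) If $W$ is complete, $\mathcal C(W)$ consists of the target and the $m$ concepts of type $(a,b)$.

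(ii) Otherwise a draw from $\mathcal C(W)$ has type $(a,b)$ with probability at least $1-\delta$. Here $\delta\to0$ as $K\to\infty$ for fixed $\mu$ and $m$.

*Claim A:* $E^-_\mu\le\dfrac{2\mu(m+1)}{\mu+1}+2\mu$.

*Proof:* Repeat the period $x_\mu,\dots,x_1,y_1,\dots,y_\mu$. Its rounds $\mu,\dots,2\mu$ are complete, with types $(\mu,0),(\mu-1,1),\dots,(0,\mu)$. We divide each period into $\mu+1$ trials.

The first trial consists of the first $\mu$ rounds. Unless teaching has succeeded, the hypothesis at its start is *init* or has type $(0,\mu)$. In both cases $x_1$ refutes it. So the trial ends with one of $m+1$ concepts, drawn during the trial. By Lemma 1, it succeeds with probability at least $1/(m+1)$.

Each further round is a trial of its own. It presents $y_{b+1}$ to a hypothesis of type $(a,b)$, and succeeds with probability $1/(m+1)$ by (i). The expected number of trials is therefore at most $m+1$. ∎ (Claim A)

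Now consider a mind change forcing teacher. Let $\sigma\le\tau$ be the first round whose draw is not a wrong concept of the same type as the memory. In a round $2\le t\le\sigma$, if $W_{t-1}$ has type $(a,b)$, the teacher can present only $x_{a+1}$, $y_{b+1}$ or the private instance of the hypothesis. Consequently:

($*$) $z_t\notin W_{t-1}$. If $z_t=x_i$ with $i\ge2$, then $x_{i-1}\in W_{t-1}$, and likewise for $y_i$.

*Claim B:* If ($*$) holds for $2\le t\le n$, then at most $2n/(\mu+1)+4$ of the first $n$ rounds are complete.

*Proof:* By ($*$), two occurrences of one example are at least $\mu+1$ rounds apart. Link each occurrence of $x_i$, for $i\ge2$ and after round 1, to the unique occurrence of $x_{i-1}$ in the preceding $\mu$ rounds. Do the same for the $y_i$. No occurrence has two successors, since they would be fewer than $\mu+1$ rounds apart.

So the occurrences form disjoint *chains*. Each chain starts with $x_1$, with $y_1$, or in round 1. There are thus at most $2\lceil n/(\mu+1)\rceil+1$ chains.

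Call a chain *alive* in round $t$ if it has an occurrence in the last $\mu$ rounds. Successive members of a chain are at most $\mu$ rounds apart. Hence the rounds in which it is alive form an interval.

Let $t<t'$ be consecutive complete rounds, of types $(a,b)$ and $(a',b')$. We show that some chain is alive in round $t$ but not in round $t'$. If the types differ, we may assume $a'<a$ by symmetry. If they agree, we may assume $a\ge1$. In that case $z_{t+1}\notin W_t=W_{t'}$, so $t'>t+\mu$.

In both cases $a'\le a$, and the occurrence of $x_a$ that is in memory in round $t$ has left it by round $t'$. The earlier members of its chain have left as well. Its later members are examples $x_i$ with $i>a\ge a'$, and the complete memory $W_{t'}$ contains none of these. So this chain is not alive in round $t'$.

A chain ceases to be alive only once. Therefore the number of complete rounds exceeds the number of chains by at most one. ∎ (Claim B)

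Assume $\mathbb E[\tau]<\infty$. By (i) and (ii), a round $t\le\sigma$ equals $\sigma$ with conditional probability $1/(m+1)$ if it is complete, and at most $\delta$ otherwise. Summing over $t$ and applying Claim B with $n=\sigma$, we obtain

$$1\le\frac{2\,\mathbb E[\sigma]/(\mu+1)+4}{m+1}+\delta\,\mathbb E[\sigma].$$

Since $\tau\ge\sigma$, this yields

$$F_\mu\ge\frac{m-3}{2/(\mu+1)+\delta(m+1)} .$$

Divide by the bound of Claim A, let $K\to\infty$, and then let $m\to\infty$. The quotient tends to $(\mu+1)^2/(4\mu)$. ∎

## 5. The Order of Examples

One may expect that presenting the most informative examples first differs from presenting them last. For the probability of success at the end of the lesson, it does not.

THEOREM 8. *Let the learner start in its initial state. For every $\mu$, the lessons $z_1,\dots,z_n$ and $z_n,\dots,z_1$ have the same probability of success. Moreover, the probability of success of every fixed lesson is nondecreasing in $\mu$.*

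*Proof.* If $n\le\mu$, Lemma 2 shows that this probability is $1/w(\mathcal C(\{z_1,\dots,z_n\}))$, which depends neither on the order nor on $\mu$.

Otherwise let $N=n-\mu+1$. Define a lower triangular $N\times N$ matrix $A$ by

$$A_{i,l}=w\bigl(\mathcal C(\{z_l,\dots,z_{i+\mu-1}\})\bigr)\qquad(l\le i).$$

Let $\rho=(r_1+\dots+r_\mu,\,r_{\mu+1},\dots,r_n)^\top$. For $t=\mu,\dots,n$, Lemma 2 states that $A\rho=\mathbf 1$.

The matrix of the reversed lesson has the entry $A_{N+1-l,\,N+1-i}$ in position $(i,l)$. Let $\eta\ge0$ be the vector $\rho$ of the reversed lesson, read backwards. Then $\eta^\top A=\mathbf 1^\top$, and so

$$\mathbf 1^\top\rho=\eta^\top A\rho=\eta^\top\mathbf 1 .$$

The outer terms are the two probabilities of success.

Finally, form $\tilde\rho$ in the same way from the probabilities $r_s$ of a learner with larger memory, still adding up the first $\mu$ of them. The sets $V_{s,t}$ of this learner are contained in the former ones, so Lemma 2 gives $A\tilde\rho\ge\mathbf 1$. Hence $\mathbf 1^\top\tilde\rho=\eta^\top A\tilde\rho\ge\eta^\top\mathbf 1$. ∎

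## 6. Choosing the Prior

We now ask how fast a whole class can be taught when the prior is chosen before the target. In this section examples carry their labels, and $\mathcal C'(S)$ is the set of concepts in $\mathcal C'$ consistent with $S$. Put

$$D_\mu(\mathcal C)=\max_{\emptyset\ne\mathcal C'\subseteq\mathcal C}\ \min\bigl\{|\mathcal C'(S)|\ :\ |S|\le\mu,\ \mathcal C'(S)\ne\emptyset\bigr\}.$$

The *recursive teaching dimension* $RTD(\mathcal C)$ was introduced by Zilles *et al.* [14]. By Doliwa *et al.* [7], it equals the maximum, over nonempty $\mathcal C'\subseteq\mathcal C$, of the least teaching dimension of a concept with respect to $\mathcal C'$.

THEOREM 9. *For every class $\mathcal C$ and every $\mu$,*

$$2^{RTD(\mathcal C)-\mu}\ \le\ D_\mu(\mathcal C)\ \le\ \inf_\pi\max_{c^*\in\mathcal C}E^+_\mu\ \le\ (\mu+1)\,D_\mu(\mathcal C).$$

*Proof.* Write $D=D_\mu(\mathcal C)$. In any nonempty subclass, at most $\mu$ examples leave between $1$ and $D$ concepts. As long as two concepts remain, choose an instance on which they differ and give it the label that is less frequent among the remaining concepts. At most $\log_2D$ such examples isolate a concept. Hence $RTD(\mathcal C)\le\mu+\log_2D$.

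Next, let $\mathcal C'$ attain $D$. Given $\pi$, take a least probable member of $\mathcal C'$ as the target. Every set $S$ of at most $\mu$ examples for it has $w(\mathcal C(S))\ge|\mathcal C'(S)|\ge D$. The second inequality follows from (2).

For the third, put $\mathcal C_1=\mathcal C$. While $\mathcal C_i\ne\emptyset$, choose $S_i$ with $|S_i|\le\mu$ such that $G_i=\mathcal C_i(S_i)$ has between $1$ and $D$ elements, and put $\mathcal C_{i+1}=\mathcal C_i\setminus G_i$. Let $\pi$ be proportional to $K^i$ on $G_i$. For a target in $G_i$ we have $w(\mathcal C(S_i))\le D+|\mathcal C|/K$. By Theorem 6,

$$E^+_\mu\le\mu+(\mu+1)(D-1+|\mathcal C|/K),$$

which is at most $(\mu+1)D$ for large $K$. ∎

Thus the exponential slowdown observed in [1] for the class of all subsets occurs in every class. Under every prior, some target requires time exponential in the amount by which the memory falls short of $RTD(\mathcal C)$.

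## 7. Conclusions and Future Work

The teaching load describes how memory and feedback affect the teaching of randomized learners. Within the bounds of Theorem 1, it suffices to rehearse one fixed set of examples, to sample others from one fixed distribution, and to correct the errors that the learner shows. When memory is tight, examples that the learner already classifies correctly can speed up teaching by a factor linear in $\mu$.

The worst-case ratio $F_\mu/E^+_\mu$ lies between $(\mu+1)^2/(4\mu)$ and $\mu+1$, and its exact value remains open. Fact 3 shows that the change of memory size in Theorem 1 is necessary for the load to give constant factors. We do not know whether another equally simple parameter avoids it.
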